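# ZEROS OF THE FOURIER TRANSFORM AND CONVERGENCE OF KERNEL-BASED STOCHASTIC GRADIENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-based stochastic gradient algorithm for option pricing is usually run with Gaussians of decreasing bandwidth. We ask whether another positive definite kernel would do as well. We treat the last exercise interval, where the algorithm computes one conditional expectation. The kernels are radial and exponentially decreasing, the dimension is at least two, and the steps and bandwidths are powers satisfying the usual summability conditions.

On one edge of the admissible triangle of exponents, every such kernel of positive integral gives almost sure $L^2$ convergence, for all bounded densities and square integrable payoffs. Everywhere else in the triangle, a single zero of the Fourier transform destroys this property: for some bounded density and some smooth noiseless payoff, the error tends almost surely to a positive limit. The same kernel converges when its bandwidth is kept fixed. If the Fourier transform is almost decreasing near infinity, the absence of zeros is necessary and sufficient off the edge.

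*Key words and phrases.* Stochastic algorithms, kernel approximation, Bermudan options, positive definite functions, adiabatic transport.

## 1. Introduction

Pricing a Bermudan option by simulation requires the estimation of conditional expectations. Barty, Girardeau, Roy and Strugarek [BGRS06] do this without a fixed basis. Each simulated path adds one kernel to the current estimate. Its height is proportional to the observed residual, and its bandwidth tends to zero along the iterations. The method is motivated by the convergence of the rescaled kernel to a Dirac mass, which suggests that the shape of the kernel matters little. Their convergence theorem, based on [BRS07], assumes a bias bound on the iterates themselves, and so does not tell which kernels may be used.

For a fixed kernel the picture is well understood. Repeated smoothing of residuals can diverge if the kernel is not positive definite [CHM08]. For a positive definite kernel it is a gradient method in a reproducing kernel Hilbert space [YP08, DB16]. This space is dense when the Fourier transform of the kernel has full support [SFL11], so a null set of zeros is harmless. Decreasing bandwidths have been analyzed for Gaussians [Hu11, WH21], and are advocated for general translation invariant kernels in [All23].

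One would therefore expect positive definiteness to be sufficient. We show that it is not. Write the steps as $\rho k^{-\alpha}$ and the bandwidths as $k^{-\beta/d}$, with $(\alpha,\beta)$ in the triangle allowed by [BGRS06]. Consider the last exercise interval, in dimension $d\ge2$, with a radial, exponentially decreasing, positive definite kernel of positive integral. We prove the following.

- If $\alpha+\beta=1$, or if the Fourier transform is almost decreasing, the algorithm converges for every bounded density and every square integrable payoff (Theorem 2.3).
- If $\alpha+\beta<1$ and the Fourier transform has a zero, there is a bounded density for which the algorithm fails on all targets outside a closed hyperplane (Theorem 3.1).

The second statement is the main result. It applies to the spherical covariance model, and to the positive, bell-shaped kernel $(1+|x|^4/8)e^{-|x|^2/2}$ in the plane.

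The reason for the failure is as follows. A zero of the transform is a frequency that the current kernel does not see. As the bandwidth decreases, this frequency increases. Under a uniform density the error would stay behind and be removed later. Under a suitable nonuniform density, part of the error follows the moving frequency forever, and concentrates near a point.

This paper is organized as follows. Section 2 describes the algorithm, compares our results with earlier ones, and proves convergence. Section 3 proves the failure. Section 4 gives the resulting criterion and some examples.

## 2. Theoretical framework

### 2.1. Problem.

Let $X\in\mathbb R^d$, $d\ge 2$, be the state at the last date before maturity, and let $Y$ be the payoff at maturity. The continuation value is
$$Q^*(x)=\mathbb E[Y\mid X=x].$$
We assume throughout that $\mathbb E Y^2<\infty$ and that the law $\pi$ of $X$ has a bounded density $p$. The inner product and norm of $L^2(\pi)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the norm of $L^2(dx)$ is $\|\cdot\|_2$. We set $\hat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$ and $n=(d-1)/2$. The letter $C$ denotes positive constants that may change from line to line.

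The kernel satisfies the following assumption.

**(K)** $K:\mathbb R^d\to\mathbb R$ is continuous, radial and positive definite, with $K(0)=1$, $\int K>0$ and $|K(x)|\le Ce^{-|x|/C}$.

Then $|K|\le1$ and $\hat K(\xi)=\kappa(|\xi|)$, where $\kappa$ is bounded, nonnegative and real analytic, and $\kappa(0)>0$. Each zero of $\kappa$ thus has finite even order. Integration in polar coordinates gives $\kappa(t)\le Ct^{-n}$. We call $\kappa$ *almost decreasing* on an interval if $\kappa(t')\le C\kappa(t)$ whenever $t\le t'$ lie in that interval.

### 2.2. Algorithm.

Fix $0<\rho<1$ and put, for $k\ge1$,
$$\rho_k=\rho k^{-\alpha},\qquad \varepsilon_k=k^{-\beta},\qquad \eta_k=\varepsilon_k^{1/d},\qquad\gamma_k=\rho_k\varepsilon_k .$$
Condition (6c) of [BGRS06] asks that $\sum\gamma_k=\infty$, $\sum\rho_k^2\varepsilon_k<\infty$ and $\sum\gamma_k\eta_k<\infty$. This means
$$\alpha+\beta\le1,\qquad 2\alpha+\beta>1,\qquad \alpha+\beta(1+1/d)>1. \tag{1}$$
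These inequalities force $\alpha,\beta>0$. (Subsection 3.2 of [BGRS06] prints the second one with $\alpha$ and $\beta$ exchanged.)

On the last exercise interval, the algorithm of [BGRS06] does not involve the other dates and reads as follows.

**Algorithm 2.1.** *Start from $Q^1=0$. At step $k\ge1$, draw an independent copy $(X_k,Y_k)$ of $(X,Y)$ and set*
$$Q^{k+1}(\cdot)=Q^k(\cdot)+\rho_k\big(Y_k-Q^k(X_k)\big)\,K\Big(\frac{X_k-\cdot}{\eta_k}\Big).$$

Let $e^k=Q^k-Q^*$, and let $\mathcal F_k$ be generated by the first $k-1$ drawings. For $f\in L^2(\pi)$, define
$$T_kf=\frac1{\varepsilon_k}\int K\Big(\frac{x-\cdot}{\eta_k}\Big)f(x)\,\pi(dx),\qquad
D_k(f)=\langle f,T_kf\rangle=\frac1{(2\pi)^{d}}\int\kappa(\eta_k|\xi|)\,|\widehat{pf}(\xi)|^2d\xi .$$
The operator $T_k$ is self-adjoint and $0\le\gamma_kT_k\le\rho I$. Hence $I-\gamma_kT_k$ is invertible, and
$$\|(I-\gamma_kT_k)f\|^2\le\|f\|^2-\gamma_kD_k(f). \tag{2}$$

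**Lemma 2.2.** *Assume (K) and (1), and let $\varsigma^2=\mathbb E(Y-Q^*(X))^2$. Then*
$$e^{k+1}=(I-\gamma_kT_k)e^k+\zeta^k,\qquad \mathbb E[\zeta^k\mid\mathcal F_k]=0 .$$
*Almost surely, $\|e^k\|$ converges, $\sum\gamma_kD_k(e^k)<\infty$, and $\sum\zeta^k$ converges in $L^2(\pi)$. Moreover $\sup_k\mathbb E\|e^k\|^2\le C(\varsigma^2+\|e^1\|^2)$. The same holds, with the same $C$, if the recursion is started at any index from any continuous error.*

**Proof.** The decomposition follows by conditioning. Since $\|K((x-\cdot)/\eta_k)\|^2\le\|p\|_\infty\|K\|_2^2\,\varepsilon_k$, we have
$$\mathbb E[\|\zeta^k\|^2\mid\mathcal F_k]\le C\rho_k^2\varepsilon_k(\varsigma^2+\|e^k\|^2).$$
Together with (2), this gives
$$\mathbb E[\|e^{k+1}\|^2\mid\mathcal F_k]\le\|e^k\|^2-\gamma_kD_k(e^k)+C\rho_k^2\varepsilon_k(\varsigma^2+\|e^k\|^2).$$
As $\sum\rho_k^2\varepsilon_k<\infty$, the moment bound follows by iteration. The first two almost sure claims follow from the Robbins–Siegmund theorem [RS71]. Finally, $\sum\zeta^k$ is a martingale bounded in mean square. □

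### 2.3. Comparison with earlier results.

A bounded density implies assumption (6b) of [BGRS06], and (1) is their assumption (6c). We do not use their bias assumption (6a). Theorem 3.1 shows that (6a) cannot be replaced by the requirement that $K$ be a positive definite mollifier.

The convergence results of [Hu11, WH21] concern Gaussians, and other recursive regression estimates are surveyed in [GKKW02, Chapter 25]. Convergence for Gaussians is therefore not the point of Theorem 2.3. Its role is to supply the converse of Theorem 3.1. The divergence found in [CHM08] comes from negative eigenvalues. There are none here: by (2), every mean step decreases the error.

Products of positive contractions may converge weakly but not strongly. This was shown for specially constructed orthogonal projections in [Pas12, KM14]. Here the operators are imposed by the algorithm, and only the density can be chosen.

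Following a slowly moving null space is the principle of adiabatic theory. Step 1 in the proof of Theorem 3.1 is an approximate, discrete form of the adiabatic invariants of [AFGG12, Propositions 10 and 12]. Our operators have no null space. The main task is to construct approximate null vectors whose defects are summable over an infinite time.

### 2.4. Convergence proof.

**Theorem 2.3.** *Assume (K) and (1). Suppose that $\alpha+\beta=1$, or that $\kappa$ is almost decreasing on $[0,\infty)$. Then $\|Q^k-Q^*\|\to0$ almost surely, whenever $X$ has a bounded density and $\mathbb EY^2<\infty$.*

**Proof.** Let $\Gamma_l=\sum_{k\le l}\gamma_k$.

1. We first show that
$$\sum_{k\le l}\gamma_k\,\kappa(\eta_kt)\le C\big(1+\Gamma_l\,\kappa(\eta_lt)\big),\qquad t\ge0 . \tag{3}$$
This is immediate if $\kappa$ is almost decreasing. Otherwise $\gamma_k=\rho/k$. Choose $t_0>0$ such that $\kappa\ge\kappa(0)/2$ on $[0,t_0]$. If some $k\le l$ has $\eta_kt\le t_0$, then $\kappa(\eta_lt)\ge\kappa(0)/2$, so all such terms contribute at most $C\Gamma_l\kappa(\eta_lt)$. The other terms contribute at most
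$$Ct^{-n}\sum_{k<(t/t_0)^{d/\beta}}k^{-1+n\beta/d}\le C .$$
Integrating (3) against $|\widehat{pf}|^2$ yields
$$\sum_{k\le l}\gamma_kD_k(f)\le C\big(\|f\|^2+\Gamma_lD_l(f)\big). \tag{4}$$

2. Fix a path on which the conclusions of Lemma 2.2 hold. Since $\sum\gamma_l/\Gamma_l=\infty$, there is a subsequence along which $\Gamma_lD_l(e^l)\to0$. Along it, $\widehat{pe^l}$ is bounded in $L^2(d\xi)$. It also tends to zero in $L^2$ of every ball, because $\kappa(0)>0$. Thus $\langle e^l,f\rangle\to0$ for bounded $f$ with compact support. It follows that $e^l\to0$ weakly in $L^2(\pi)$ along the subsequence.

3. For $j<l$,
$$\|e^l\|^2=\Big\langle e^l,\;e^j+\sum_{k=j}^{l-1}\zeta^k\Big\rangle-\sum_{k=j}^{l-1}\gamma_k\langle e^l,T_ke^k\rangle .$$
Let $l\to\infty$ along the subsequence. The first term tends to zero, since its second factor converges strongly. By the Cauchy–Schwarz inequality and (4),
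$$\lim_k\|e^k\|^2\le C\sup_k\|e^k\|\,\Big(\sum_{k\ge j}\gamma_kD_k(e^k)\Big)^{1/2}.$$
The right side tends to zero as $j\to\infty$. □

**Remark 2.4.** Keep the bandwidth fixed, that is $\beta=0$ and $1/2<\alpha\le1$. Then the conclusion holds for every kernel satisfying (K), as one expects from [YP08]. Indeed Lemma 2.2 is unchanged, (3) is trivial, and the weak convergence in step 2 follows from $\kappa>0$ almost everywhere.

## 3. Kernels whose Fourier transform vanishes

**Theorem 3.1.** *Assume (K) and (1). Suppose that $\alpha+\beta<1$ and that $\kappa$ has a zero. Then there are a bounded density $p$ on the unit ball, smooth and positive in the punctured open ball, and a closed hyperplane $V\subset L^2(\pi)$ with the following properties.*

*(i) If $X$ has density $p$, $\mathbb EY^2<\infty$ and $Q^*\notin V$, then $\lim_k\|Q^k-Q^*\|>0$ with positive probability. If $Q^*$ is also bounded, then $\mathbb E\sup_x|Q^k(x)|\ge C^{-1}k^{\beta/3}$ for large $k$.*

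*(ii) There is a positive $C^\infty$ function $g$ on the closed unit ball such that, if $X$ has density $p$ and $Y=g(X)$, then $\lim_k\|Q^k-g\|>0$ almost surely.*

The hypotheses of the theorem are in force throughout this section.

### 3.1. Reduction to a sequence of test functions.

The theorem rests on the following proposition, which is proved in Subsections 3.2 to 3.4.

**Proposition 3.2.** *There are a density $p$ as in Theorem 3.1, a number $\delta>0$ and functions $v_k\in L^2(\pi)$ such that $\|v_k\|\to1$ and, for all large $k$ and all $f\in L^2(\pi)$,*
$$\|v_k\|_{L^1(\pi)}\le Ck^{-\beta/3},\qquad \gamma_kD_k(v_k)\le Ck^{-1-\delta}, \tag{5}$$
$$|\langle f,v_{k+1}-v_k\rangle|\le C\big(k^{-1-\delta}\gamma_kD_k(f)\big)^{1/2}+Ck^{-1-\delta}\|f\| . \tag{6}$$

**Proof of Theorem 3.1.**

1. Let $\Pi_{j,k}=(I-\gamma_{k-1}T_{k-1})\cdots(I-\gamma_jT_j)$, and put $f^k=\Pi_{j,k}f$ for $k\ge j$. By (2),
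$$\|f^k\|\le\|f\|,\qquad\sum_{k\ge j}\gamma_kD_k(f^k)\le\|f\|^2 .$$
Also $D_k(f^{k+1})\le D_k(f^k)$, by the spectral theorem for $T_k$. Now
$$\langle f^{k+1},v_{k+1}\rangle-\langle f^k,v_k\rangle=\langle f^{k+1},v_{k+1}-v_k\rangle-\gamma_k\langle T_kf^k,v_k\rangle .$$
By (5) and (6), the right side is at most
$$C\big(k^{-1-\delta}\gamma_kD_k(f^k)\big)^{1/2}+Ck^{-1-\delta}\|f\|$$
in absolute value. We sum over $k$ and use the Cauchy–Schwarz inequality. The limit $\mathcal L_j(f)=\lim_k\langle\Pi_{j,k}f,v_k\rangle$ exists and, for large $j$,
$$|\mathcal L_j(f)-\langle f,v_j\rangle|\le Cj^{-\delta/2}\|f\| . \tag{7}$$
Hence $\mathcal L_j\ne0$ for large $j$. Since $\Pi_{1,j}$ is invertible, $\mathcal L_1=\mathcal L_j\circ\Pi_{1,j}$ is a nonzero continuous linear form. We take $V=\ker\mathcal L_1$.

2. We have $\mathbb Ee^k=-\Pi_{1,k}Q^*$, so $\mathbb E\langle e^k,v_k\rangle\to-\mathcal L_1(Q^*)$. By Lemma 2.2, $\|e^k\|$ converges almost surely and is uniformly integrable. Therefore
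$$\mathbb E\lim_k\|e^k\|\ge|\mathcal L_1(Q^*)| .$$
Moreover $|\langle e^k,v_k\rangle|\le(\|Q^k\|_\infty+\|Q^*\|_\infty)\|v_k\|_{L^1(\pi)}$. With (5), this proves (i).

3. Let $Y=g(X)$, with $g$ continuous on the closed unit ball. Then $e^k=-M_kg$, where $M_k$ is the product of the maps
$$f\mapsto f-\rho_lf(X_l)K\big((X_l-\cdot)/\eta_l\big),\qquad l<k .$$
These maps are invertible on continuous functions, since $\rho_lK(0)<1$. Let $f_1=1,f_2,f_3,\dots$ enumerate the polynomials with rational coefficients, and let $E$ be the event that $\|M_kf_i\|\to0$ for every $i$.

For each $j$, the functions $M_jf_i$ are dense in $L^2(\pi)$. Let $i$ be the first index with $\|M_jf_i-v_j\|\le1/j$. It is $\mathcal F_j$-measurable. Put $Z=\lim_k\|M_kf_i\|$. We apply step 2 and Lemma 2.2 from time $j$, and use (7). For large $j$ this gives
$$\mathbb E[Z\mid\mathcal F_j]\ge\tfrac12,\qquad\mathbb E[Z^2\mid\mathcal F_j]\le C .$$
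Thus $\mathbb P(E\mid\mathcal F_j)\le1-1/(4C)$ for all large $j$. Lévy's zero-one law gives $\mathbb P(E)=0$.

Now take $g=\sum t_if_i$, with independent coefficients that are independent of the drawings. Let $t_1$ be uniform on $[1,2]$, and let $t_i$ be uniform on $[0,2^{-i}/(1+\|f_i\|_{C^i})]$ for $i\ge2$. Then $g$ is smooth and positive. For a sequence of drawings outside $E$, choose $i$ such that $M_kf_i\not\to0$. When the other coefficients are fixed, at most one value of $t_i$ gives $M_kg\to0$. By Fubini's theorem, almost every choice of $g$ satisfies (ii). □

### 3.2. Parameters and far-field expansion.

Let $a>0$ be a zero of $\kappa$, of order $2q$. There is $z_0\in(0,1/2)$ such that
$$\kappa(at)\le C(1-t^2)^{2q}\quad(t\ge0),\qquad\kappa(a(1+z))\ge C^{-1}z^{2q}\quad(|z|\le2z_0). \tag{8}$$
Set
$$\theta=\frac{d(1-\alpha-\beta)}{\beta},\qquad c=\frac{\theta}{4q+3},\qquad h=\frac c{8q},\qquad b=1-6c .$$
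We have $0<\theta<1$ by (1), so $0<c<1/7$ and $0<b<1$.

For a large real parameter $s$, we use one frequency and two lengths:
$$\nu=e^s,\qquad\lambda=\nu^{h-1},\qquad L=\nu^{2c-h-1}.$$
They satisfy $1/\nu\ll\lambda\ll L\ll1$. The frequency that the kernel misses at step $k$ is $\nu_k=a/\eta_k=e^{s_k}$, and
$$\nu_k\asymp k^{\beta/d},\qquad 0<s_{k+1}-s_k\le C/k,\qquad k\gamma_k\asymp\nu_k^\theta . \tag{9}$$
We write $A\lesssim B$, or $A=\tilde O(B)$, when $|A|\le Cs^CB$ for all large $s$.

Let $\mathbb S$ be the unit sphere, with Laplacian $\Delta_{\mathbb S}$, and put $\Lambda=\Delta_{\mathbb S}-n(n-1)$. In polar coordinates $x=r\omega$, we have $dx=r^{2n}dr\,d\omega$ and
$$\Delta(r^{-n}f)=r^{-n}\big(\partial_r^2+r^{-2}\Lambda\big)f . \tag{10}$$
For a smooth, real, even function $G$ on $\mathbb S$, define
$$\mathcal S_tG(\omega)=\frac12\Big(\frac t{2\pi}\Big)^n\int_{\mathbb S}e^{it\omega\cdot\omega'}G(\omega')\,d\omega' .$$
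We use the classical stationary phase expansion [Hör90, Section 7.7], [Mel95, Chapter 1]. With $\vartheta=t-n\pi/2$, for every $J$ there is $M$ such that, for $t\ge1$,
$$\mathcal S_tG=\sum_{j<J}t^{-j}\cos(\vartheta-j\pi/2)\,P_jG+O\big(t^{-J}\|G\|_{C^M}\big). \tag{11}$$
The expansion is uniform on $\mathbb S$ and may be differentiated in $t$. Its coefficients are the differential operators
$$P_0=I,\qquad P_{j+1}=\frac{\Lambda+j(j+1)}{2(j+1)}\,P_j,\qquad\text{so that } P_1=\Lambda/2 .$$
This recursion comes from $(\partial_t^2+1+t^{-2}\Lambda)\mathcal S_tG=0$. For any smooth $G$, even or not, stationary phase also gives
$$\Big|\int_{\mathbb S}e^{ix\cdot\omega}G(\omega)\,d\omega\Big|\le C(1+|x|)^{-n}\|G\|_{C^M}. \tag{12}$$

### 3.3. Construction of the density.

The test functions will be waves of frequency $\nu$, whose directions are described by a function $F_s$ on the sphere. We shall see that $F_s$ must drift down the gradient of $\log m$, where $m(\omega)$ is the integral of a weight $w$ along the ray $\omega$. We need a drift that lasts forever and along which $m$ decreases exponentially, although only a bounded angle is available. The drift will therefore proceed in short, fast bursts.

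Choose $\psi_0\in C_c^\infty(0,1)$ with $\psi_0\ge0$ and $\int\psi_0^2=b$. Define $\Phi$ on $[0,\infty)$ by $\Phi(0)=\pi/6$ and
$$\Phi'(\sigma)=\frac1{10(1+\sigma)^2}+\sum_{j\ge j_0}j^2\,\psi_0\big(j^4(\sigma-j)\big).$$
We take $j_0$ so large that $\Phi(\infty)<\pi/3$. All derivatives of $\Phi$, and $1/\Phi'$, grow at most polynomially. Moreover
$$U(\sigma):=\int_0^\sigma\Phi'^2=b\sigma+O(1).$$

Let $\phi(\omega)=\arcsin|\omega_d|$ be the absolute latitude. On the zone $\pi/6<\phi<\Phi(\infty)$, define
$$\sigma=\Phi^{-1}(\phi),\qquad m=e^{-U(\sigma)},\qquad R=e^{-(1-h)\sigma},\qquad\Sigma_s=\{\omega:\ s\le\sigma(\omega)\le s+1\}.$$
Choose $\psi_1\in C_c^\infty(1,2)$ with $\psi_1\ge0$ and $\int\psi_1=1$. Choose a smooth $\chi_0$ with values in $[0,1]$, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Put
$$w(r\omega)=\chi_0(\sigma)\,\frac mR\,\psi_1\Big(\frac rR\Big)$$
for $\omega$ in the zone, and $w=0$ elsewhere. This function is even, integrable, and smooth away from the origin. It satisfies $\int_0^\infty w(r\omega)\,dr=m(\omega)$ when $\sigma\ge1$. The density is
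$$p(x)=\frac{p_0}{1+w(x)}\,\mathbf 1_{\{|x|<1\}},$$
where $p_0$ is the normalizing constant. Note that
$$\|f\|^2\le p_0\int f^2dx,\qquad\|wf\|^2\le p_0\int wf^2dx . \tag{13}$$

Take a nonzero $\psi_2\in C_c^\infty(0,1)$ and define
$$F_s=\frac{\psi_2(\sigma-s)}{\big(m\,\Phi'(\sigma)\cos^{d-2}\phi\big)^{1/2}} .$$
The surface measure has density $\cos^{d-2}\phi$ in latitude, so $\int_{\mathbb S}mF_s^2$ does not depend on $s$. We scale $\psi_2$ so that this integral equals $2/p_0$.

A dot denotes differentiation in $s$. On the sphere, $\nabla m=-m\Phi'(\sigma)\nabla\phi$. Hence $F_s^2\nabla m=-\psi_2^2(\sigma-s)\cos^{2-d}\phi\,\nabla\phi$, and
$$\partial_s(mF_s^2)=\operatorname{div}(F_s^2\nabla m).$$
Dividing by $2F_s$ where it does not vanish, and extending by continuity, we get $m\dot F_s=\nabla m\cdot\nabla F_s+\frac12F_s\Delta_{\mathbb S}m$. Equivalently,
$$m\dot F_s+\tfrac12\,m\Lambda F_s-\tfrac12\,\Lambda(mF_s)=0 . \tag{14}$$

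We call a family $G_s(\omega)$ *tame* if it is smooth, real, even, supported in $\Sigma_s$, and each of its derivatives of any order, including order zero, is $\tilde O(1)$. We use the same word for families $A_s(y,\omega)$ supported in $[1/e,2]\times\Sigma_s$ and even in $\omega$.

On $\Sigma_s$ we have $m\asymp\nu^{-b}$ and $\lambda/e\le R\le\lambda$, and the derivatives of $\sigma$ are $\tilde O(1)$. Consequently $\nu^{-b/2}F_s$ and $\nu^{-b/2}\dot F_s$ are tame. If $G$ is tame, then so are
$$\nu^bmG,\qquad\nu^{-b}G/m,\qquad\nu^b\lambda\,w(\lambda y\omega)\,G(\omega).$$

### 3.4. Proof of Proposition 3.2.

Let $\chi$ be a smooth cutoff, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put $\chi_s=\chi(\cdot/L)$ and
$$u_s(r\omega)=r^{-n}\mathcal S_{\nu r}F_s(\omega),\qquad v(s)=(1+w)\chi_su_s,\qquad v_k=v(s_k).$$
The function $u_s$ is a superposition of plane waves, so it is smooth and $(\Delta+\nu^2)u_s=0$. For large $s$ we have $p\,v(s)=p_0\chi_su_s$. The map $s\mapsto v(s)$ is $C^1$ in $L^2(\pi)$, because $w$ is integrable. From now on $t=\nu r$.

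**1. Size of $v(s)$.** We use (11) for $t\ge1$ and the definition of $\mathcal S_t$ for $t\le1$. This gives
$$r^n|u_s|\lesssim\nu^{b/2},\qquad r^n|\dot u_s|\lesssim\nu^{b/2}(1+t).$$
For $\omega\notin\Sigma_s$ all the terms of (11) vanish, and both quantities are $\lesssim\nu^{b/2}(1+t)^{-1}$. Since $\dot\chi_s$ is bounded,
$$\|\chi_su_s\|_2^2\lesssim\nu^bL=\nu^{-4c-h},\qquad\|\partial_s(\chi_su_s)\|_2^2\lesssim\nu^bL(\nu L)^2=\nu^{-3h}. \tag{15}$$
Next, $m\asymp R^{b'}$ with $b'=b/(1-h)\in(0,2)$. Therefore
$$\int_{\omega\notin\Sigma_s}w\big(|\chi_su_s|^2+|\partial_s(\chi_su_s)|^2\big)dx\lesssim\nu^b\sup_{R>0}\frac{R^{b'}}{(1+\nu R)^2}\le\nu^{b-b'}\le\nu^{-bh}. \tag{16}$$

Now let $\omega\in\Sigma_s$ and $w(r\omega)\ne0$. Then $\chi_s=1$ near this point and $t\asymp\nu^h$. By (11),
$$r^nu_s=F_s\cos\vartheta+\tilde O(\nu^{b/2-h}), \tag{17}$$
$$r^n\dot u_s=-tF_s\sin\vartheta+\big(\tfrac12\Lambda F_s+\dot F_s\big)\cos\vartheta+\tilde O(\nu^{b/2-h}). \tag{18}$$
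Write $\cos^2\vartheta=\frac12+\frac12\cos2\vartheta$ and integrate the oscillating part by parts in $r$. From (15), (16) and (17) we obtain
$$\|v(s)\|^2=p_0\int(1+w)\chi_s^2u_s^2\,dx\longrightarrow\frac{p_0}2\int_{\mathbb S}mF_s^2=1 .$$
Finally $L\le\nu^{-5/7}$, so
$$\|v(s)\|_{L^1(\pi)}=p_0\int|\chi_su_s|\,dx\le CL^{d/2}\|\chi_su_s\|_2\le C\nu^{-d/3}.$$
By (9), this is the first bound in (5).

**2. The kernel hardly sees $v_k$.** Take $s=s_k$. By (8) and Plancherel's theorem,
$$D_k(v_k)\le C\,\|(1+\nu^{-2}\Delta)^q(\chi_su_s)\|_2^2 .$$
Every derivative of $u_s$ is annihilated by $1+\nu^{-2}\Delta$. Each application of this operator thus puts at least one more derivative on the cutoff. The function on the right is therefore a linear combination, with fixed coefficients, of products
$$(\nu^{-|\mu|}\partial^\mu\chi_s)\,(\nu^{-|\mu'|}\partial^{\mu'}u_s),\qquad|\mu|\ge q .$$
The first factor is $O((\nu L)^{-q})$. The second is $\tilde O(\nu^{b/2}r^{-n})$, by (12). Hence
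$$D_k(v_k)\lesssim(\nu L)^{-2q}\nu^bL=\nu^{-(4q+4)c+(2q-1)h}\le\nu^{-\theta-c/2}.$$
By (9), the second bound in (5) holds for small $\delta$.

**3. The derivative of $v(s)$ hardly contains the frequency $\nu$.** Let
$$W^0=r^{-n}w\,\Big[-tF_s\sin\vartheta+\big(\tfrac12\Lambda F_s+\dot F_s\big)\cos\vartheta\Big].$$
By (13), (15), (16) and (18),
$$\|\dot v(s)-W^0\|\lesssim\nu^{-bh/2}. \tag{19}$$
For a real, even, smooth function $W$ with compact support away from the origin, put
$$\Theta W(\nu',\omega)=\frac12\Big(\frac{\nu'}{2\pi}\Big)^n\hat W(\nu'\omega)=\int_0^\infty\mathcal S_{\nu'r}\big[r^nW(r\,\cdot)\big](\omega)\,dr . \tag{20}$$
For tame $A$ and $\tau\in\{0,1\}$, consider
$$W_{A,\tau}=\lambda^{-1}r^{-n}A(r/\lambda,\omega)\cos(\vartheta-\tau\pi/2).$$
We insert (11) in (20), with $\nu'=\nu$ and $J$ large, and use
$$2\cos(\vartheta-\tau\tfrac\pi2)\cos(\vartheta-j\tfrac\pi2)=\cos\big((j-\tau)\tfrac\pi2\big)+\cos\big(2\vartheta-(j+\tau)\tfrac\pi2\big).$$
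In the variable $y=r/\lambda$, the last cosine oscillates at frequency $2\nu^h$. Repeated integration by parts shows that it contributes less than any power of $1/\nu$. The first cosine on the right vanishes when $j-\tau$ is odd. Thus
$$\Theta W_{A,\tau}(\nu,\cdot)=\frac{\nu^{-\tau h}}2\int y^{-\tau}P_\tau A(y,\cdot)\,dy+\nu^{-(\tau+1)h}H+\tilde O(\nu^{-2}), \tag{21}$$
where $H$ denotes a tame family, which may change from one formula to the next.

We have $W^0=\nu^{-b/2}(\nu^hW_{A_1,1}+W_{A_0,0})$, with the tame amplitudes
$$A_1=-\nu^{b/2}\lambda\,y\,wF_s,\qquad A_0=\nu^{b/2}\lambda\,w\big(\tfrac12\Lambda F_s+\dot F_s\big).$$
Since $\int w\,dr=m$, formula (21) gives
$$\Theta W^0(\nu,\cdot)=\tfrac12\Big[m\dot F_s+\tfrac12m\Lambda F_s-\tfrac12\Lambda(mF_s)\Big]+\nu^{-b/2-h}H+\tilde O(\nu^{-1}).$$
The bracket vanishes by (14). This cancellation is the purpose of the construction.

We now remove the term containing $H$. For tame $G$, let $W_G=\nu^{b/2}r^{-n}wG\cos\vartheta$. Then $\|W_G\|\lesssim1$ by (13), and (21) gives
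$$\Theta W_G(\nu,\cdot)=\tfrac12\nu^{b/2}mG+\nu^{-b/2-h}H'+\tilde O(\nu^{-1}),$$
with $H'$ tame. Suppose that the remaining term is $\nu^{-b/2-jh}H$, with $j\ge1$. Subtracting $\nu^{-jh}W_G$, with $G=2\nu^{-b}H/m$, replaces $j$ by $j+1$. We stop when $jh>1$. With (19), this yields a function $W$ such that
$$\|\dot v(s)-W\|\lesssim\nu^{-bh/2},\qquad\Theta W(\nu,\cdot)=\tilde O(\nu^{-1}), \tag{22}$$
$$W=\nu^{h-b/2}\big(W_{A,0}+W_{A',1}\big)\quad\text{with $A$ and $A'$ tame.} \tag{23}$$

**4. Proof of (6).** Write $|\xi|=\nu(1+z)$ and put $z_1=\nu^{-2c-2h}$. For $\nu/2\le\nu'\le2\nu$, formulas (11), (20) and (23) give
$$|\partial_{\nu'}\Theta W|\lesssim\lambda\,\nu^{h-b/2}.$$
Also $\nu^{-1}\le\nu^{2h-b/2}z_1$. Hence (22) implies
$$|\Theta W(\nu(1+z),\omega)|\lesssim\nu^{2h-b/2}\max(|z|,z_1),\qquad|z|\le z_0 .$$
By (20), $|\hat W|^2d\xi$ is a constant multiple of $|\Theta W|^2\,\nu\,dz\,d\omega$. Since $1-b=6c$, we get
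$$\int_{|z|<z_1}|\hat W|^2d\xi\lesssim\nu^{6c+4h}z_1^3=\nu^{-2h}, \tag{24}$$
$$\int_{z_1\le|z|\le z_0}\frac{|\hat W|^2}{z^{2q}}\,d\xi\lesssim\nu^{6c+4h}z_1^{2-2q}=\nu^{(4q+2)c+4qh}=\nu^{\theta-c/2}. \tag{25}$$

To treat $|z|>z_0$, note that by (10) the operator $1+\nu^{-2}\Delta$ maps $r^{-n}e^{\pm i\nu r}A(r/\lambda,\omega)$ to a function of the same form, with amplitude
$$\pm2i\nu^{-h}\partial_yA+\nu^{-2h}\big(\partial_y^2+y^{-2}\Lambda\big)A .$$
Each application gains a factor $\nu^{-h}$, while the symbol of the operator is bounded away from zero for $|z|>z_0$. Applying it sufficiently often to (23) gives
$$\int_{|z|>z_0}|\hat W|^2d\xi\lesssim\nu^{-2}. \tag{26}$$

Let $s\in[s_k,s_{k+1}]$. Then $\eta_k|\xi|=a(1+z+O(1/k))$ for $|z|\le z_0$. We have $1/k=o(z_1)$, because $\nu^\theta\le Ck$ and $2c+2h<\theta$. So (8) gives
$$\kappa(\eta_k|\xi|)\ge C^{-1}z^{2q}\qquad\text{for }z_1\le|z|\le z_0 .$$
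For $f\in L^2(\pi)$, we have
$$\langle f,W\rangle=(2\pi)^{-d}\int\widehat{pf}\;\overline{\hat W}\,d\xi,\qquad\|pf\|_2^2\le p_0\|f\|^2 .$$
We split the integral into the three regions of (24), (25) and (26), and apply the Cauchy–Schwarz inequality in each. With (22), this gives
$$|\langle f,\dot v(s)\rangle|\lesssim\nu^{\theta/2-c/4}D_k(f)^{1/2}+\nu^{-bh/2}\|f\|,$$
uniformly in $f$. Integrating over $[s_k,s_{k+1}]$ and using (9), we obtain
$$|\langle f,v_{k+1}-v_k\rangle|\lesssim\big(k^{-1}\nu_k^{-c/2}\,\gamma_kD_k(f)\big)^{1/2}+k^{-1}\nu_k^{-bh/2}\|f\| .$$
The hidden factors are powers of $\log k$, and $\nu_k\asymp k^{\beta/d}$. So (6) holds for small $\delta$. □

## 4. Applications

### 4.1. A criterion on the kernel.

**Corollary 4.1.** *Assume (K) and (1), and suppose that $\kappa$ is almost decreasing on some half-line $[t_0,\infty)$. The following are equivalent.*

*(a) Algorithm 2.1 converges almost surely in $L^2(\pi)$, for every bounded density and every square integrable payoff.*

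*(b) Either $\alpha+\beta=1$, or $\hat K$ has no zero.*

**Proof.** If $\kappa$ has no zero, it is bounded above and away from zero on $[0,t_0]$. It is then almost decreasing on $[0,\infty)$. The equivalence follows from Theorems 2.3 and 3.1. □

### 4.2. Examples.

The Gaussian and Matérn kernels have decreasing transforms. The compactly supported Wendland kernels have transforms comparable to a negative power of $1+t$ [Wen05, Chapter 10]. For all of them, Algorithm 2.1 converges throughout the triangle (1).

Let $K(x)$ be the normalized volume of the intersection of two balls of equal radius whose centers differ by $x$. This is the circular covariance model for $d=2$, and the spherical model for $d=3$ [Gne99]. Its transform is the square of the transform of a ball, and so has zeros. This kernel converges for every bounded density exactly when $\alpha+\beta=1$.

Smoothness of the kernel does not help. Consider
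$$K_\mu(x)=(1+\mu|x|^4)\,e^{-|x|^2/2},\qquad0\le\mu\le\mu_*=\frac1{2d+4}.$$
These kernels are positive and radially decreasing. We have
$$(d+2+\Delta)^2e^{-|x|^2/2}=(2d+4+|x|^4)\,e^{-|x|^2/2},$$
so the transform of $K_{\mu_*}$ is proportional to $(|\xi|^2-d-2)^2e^{-|\xi|^2/2}$. The other $K_\mu$ are convex combinations of $K_{\mu_*}$ and the Gaussian. When $\alpha+\beta<1$, property (a) thus holds for every $\mu<\mu_*$ and fails for $\mu=\mu_*$.

## 5. Conclusion

Decreasing the bandwidth can make a convergent kernel method fail, even though every mean step reduces the error. For the radial kernels considered here, in dimension at least two, this happens for some bounded density as soon as the Fourier transform has a zero and $\alpha+\beta<1$. The same conclusion applies to the algorithm with several exercise dates, since it contains Algorithm 2.1.

The density in Theorem 3.1 depends on the kernel and the steps, and is very irregular near one point. The theorem concerns the $L^2$ and uniform norms of the continuation value. It does not assert a failure for Black–Scholes laws, or for the price at the initial date. Our convergence theorem covers the last exercise interval only. We also leave open dimension one, nonradial kernels, and, when $\alpha+\beta<1$, positive transforms that are not almost decreasing.
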